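# Distribution-Free Uncertainty Quantification for Physics-Informed Neural Networks with Complex Fiducial Sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Extended fiducial inference (EFI) aims to give honest confidence sets for physics-informed neural networks (PINNs) without a prior. It requires a known error distribution, and its theory for large models proves consistency but not coverage. We prove a finite-sample coverage theorem that requires no error distribution. From $n$ i.i.d. bounded vectors in $\mathbb R^d$ with mean $\mu$, we build one small random convex set in $\mathbb C^d$. For each holomorphic function $\psi$, the image of this set contains $\psi(\mu)$ with probability at least $1-\alpha$. This holds for all $n$ and $d$, with no bound on the growth or derivatives of $\psi$ and no nondegeneracy condition. It applies to PDE solution maps and to entire training runs of PINNs of any size. In regular problems with $d\log d=o(n)$, the asymptotic length of the interval can be made arbitrarily close to the efficient length. The proof combines Oka's lemma with a Stein identity for a bootstrap with complex weights.

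**Keywords:** Bernstein Inequality, Delta Method, Fiducial Inference, Partial Differential Equation, Pseudoconvexity

## 1 Introduction

A PINN (Raissi et al., 2019) turns noisy measurements into an approximate solution of a differential equation. Its output is a nonlinear function of many noisy inputs, computed by a long training run. Little is usually known about the derivatives of this function, which makes its uncertainty hard to quantify.

Shih, Jiang and Liang (2025) approach this problem through EFI (Liang et al., 2025). They impute the random errors in the data and pass them through a hyper-network with a narrow neck. They prove that the learned inverse function is consistent and observe nominal coverage in simulations. Behind their work is Fisher's program: summarize the data in one object, and obtain inference for any quantity by substitution.

Two obstacles remain. Errors cannot be imputed unless their distribution is known. Moreover, substitution fails in high dimension, because nonlinear functions turn noise into bias (Stein, 1959). One can substitute a confidence region for all $d$ inputs instead, but this widens the intervals by a factor of order $\sqrt d$. The question is therefore: *can one object, built without knowing the error distribution, give honest intervals of nearly efficient length for nonlinear functions of many inputs?*

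We show that it can, if the object is allowed to be complex. There are two contributions.

- **A distribution-free, finite-sample delta method.** Theorem 3.1 gives coverage at least $1-\alpha$ for every holomorphic function of the mean of bounded vectors. The critical value can be any number above the normal quantile $z_{\alpha/2}$. Theorem 3.2 is a version with explicit constants, in the form of Bernstein's inequality.
- **Honest and nearly efficient intervals for physical models.** The coverage theorem applies to trained PINNs of any width and depth. For a class of nonlinear elliptic equations with $m$ sensors and unknown heteroscedastic noise, the length is nearly efficient when $m\log m=o(n)$ (Theorem 4.1).

**Related Work.** The closest result is the Gaussian waist inequality of Klartag (2018). It states that a neighborhood of the zero set of an entire function vanishing at the origin has at least the Gaussian measure of the same neighborhood of a complex hyperplane through the origin. Stefanski (1989) removed the bias of entire functions of a normal mean by what amounts to adding imaginary normal noise. Together, these two ideas give a statement of our type for exactly Gaussian data with known covariance. Klartag's proof decomposes the Gaussian measure by stochastic localization and does not apply to sample means. Normal approximation does not bridge the gap either (Section 3.2). Our proof follows a different route.

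Our weights are related to moment-matching bootstrap multipliers (Mammen, 1993) and to random phases that cancel unwanted terms in an expansion (Karmarkar et al., 1993). Lemma A3 is a complex relative of the zero-bias identity of Goldstein and Reinert (1997).

Efficient estimation of smooth functionals in high dimension is developed by Koltchinskii and Zhilova (2021) and Chang and Kuchibhotla (2026). The latter reach effective dimension $o(n/\log^2 n)$ for analytic functionals, and they allow unbounded data and general Banach norms. Their normal approximation errors depend on derivative bounds and on a lower bound for the standard error. Our coverage depends on neither.

Andrews and Mikusheva (2016) obtain Gaussian finite-sample tests from curvature bounds, and Bei and Navjeevan (2026) treat vanishing gradients asymptotically. For PDE models, Gaudlitz and Wang (2026) and Atchadé and Mukherjee (2026) prove asymptotic normality and Bernstein–von Mises theorems.

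## 2 A Brief Review of EFI

EFI writes the observations as $y_i=f(x_i,z_i,\theta)$, where the errors $z_i$ have a known law $\pi_0$. It draws errors compatible with these equations and maps them to $\theta$ by an inverse function. In Shih et al. (2025), each observation is encoded as a neck vector of dimension $d\ll n$. The vectors are averaged, and the average is decoded into the weights of the PINN. Every reported quantity is thus a nonlinear function of a $d$-dimensional sample mean.

Knowing $\pi_0$ does not ensure coverage, as a PDE version of Stein's example shows. Let $\Delta(u^2)=0$ in the unit disc, with $u=\theta_j\in[1,2]$ on the $j$th of $m$ equal boundary arcs. Then
$$u(0)^2=T(\theta):=m^{-1}\sum_j\theta_j^2 .$$
Read each $\theta_j$ a total of $n/m$ times with $N(0,1)$ errors. If the network can fit arbitrary boundary values, a zero-temperature fiducial draw is $\theta^*\sim N(\bar y,\tau^2I)$ with $\tau^2=m/n$.

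Unconditionally, $T(\theta^*)-T(\theta)$ has mean $2\tau^2$ and variance at most $40\tau^2/m$. Hence $\mathbb P\{T(\theta^*)\le T(\theta)\}\le10n/m^2$. The equal-tailed 95% interval covers only if this event has fiducial probability at least $1/40$. Its coverage is therefore at most $400n/m^2$, which vanishes when $m\gg\sqrt n$.

We keep the averaging architecture and replace the imputation step.

## 3 Complex Fiducial Sets for Uncertainty Quantification

### 3.1 Formulation

Let $X_1,\dots,X_n\in\mathbb R^d$ be i.i.d., obtained by applying a fixed encoder to the observations. Write $\mu$ and $\Sigma$ for their mean and covariance, and $\hat\Sigma$ for the sample covariance with divisor $n$. We assume only that $|X_i|\le B$ for a known $B$, where $|\cdot|$ is the Euclidean norm. The target is a real number $\psi(\mu)$, where the inverse function $\psi$ is holomorphic on a pseudoconvex open set $D\subset\mathbb C^d$ containing $\mu$.

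An open set $U$ is *pseudoconvex* if it has a continuous plurisubharmonic exhaustion function. By Oka's lemma, this is equivalent to $-\log\operatorname{dist}(\cdot,U^c)$ being plurisubharmonic on $U$ (Hörmander, 1990, Theorem 2.6.7). Convex open sets are pseudoconvex, and so are all open subsets of $\mathbb C$. If $D$ and $O$ are pseudoconvex and $g$ is a holomorphic map on $D$, then
$$D\cap g^{-1}(O)\ \text{ is pseudoconvex}. \tag{1}$$
To see this, add a nonnegative exhaustion of $D$ to the pullback of a nonnegative exhaustion of $O$.

We use bounded complex weights $w$ satisfying
$$\mathbb Ew=1,\qquad \mathbb Ew^k=0\quad(k\ge2), \tag{2}$$
and put $\kappa=\mathbb E|w|^2/2=\mathbb E(\operatorname{Re}w)^2\ge1$.

For $L\ge4$, let $p_L=16/L^3$. With probability $1-p_L$, let $w'=1\pm\mathrm i$ with a random sign. Otherwise let $w'=Le^{\mathrm i\vartheta}$, where $\vartheta$ has density
$$\frac1{2\pi}\Big\{1-\frac{2(1-p_L)}{p_L}\sum_{k\ge3}\frac{\operatorname{Re}(1+\mathrm i)^k}{L^k}\cos k\vartheta\Big\}.$$
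The subtracted term has modulus at most $2^{5/2}/\{16(1-\sqrt2/4)\}<1$, so the density is positive. Let $\Pi_L$ be the law of $w'/(1-p_L)$. It satisfies (2), and
$$\kappa=(1-p_L+8/L)/(1-p_L)^2\to1\quad\text{as }L\to\infty .$$

Throughout, $\zeta\in\mathbb C^d$ has independent $N(0,I)$ real and imaginary parts, and
$$\mathcal B_{a,b}=\{h\in\mathbb C^d:|\operatorname{Re}h|\le a,\ |\operatorname{Im}h|\le b\}.$$

> **Algorithm 1: Complex fiducial set**, with constants $a,b,L,\delta,K$.
>
> **(i) (Initialization)** Let $c$ be the mean of the last $\lceil\delta n\rceil$ vectors. Set
> $$\lambda=(1-2\delta)n,\qquad s=KB\sqrt{\log(ed)}/n,\qquad\hat\Gamma=\hat\Sigma/n+s^2I.$$
> **(ii) (Randomization)** Independently draw $N\sim\text{Poisson}(\lambda)$, weights $w_i\sim\Pi_L$, and $\zeta$.
>
> **(iii) (Fiducial set)** If $N>n-\lceil\delta n\rceil$, set $\mathcal S=\mathbb C^d$. Otherwise set
> $$W=c+\frac1\lambda\sum_{i\le N}w_i(X_i-c)+s\zeta,\qquad\mathcal S=W+\hat\Gamma^{1/2}\mathcal B_{a,b}.$$
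> **(iv) (Statistical inference)** Report the interval $C_\psi=\operatorname{Re}\psi(\mathcal S)$ if $\mathcal S\subset D$. Otherwise report $C_\psi=\mathbb R$.

The set $\mathcal S$ does not depend on $\psi$.

### 3.2 A Finite-Sample Theory for Large-Scale Models

**Theorem 3.1.** *Let $0<\alpha<1$ and $a>z_{\alpha/2}$. There are constants $b,L,\delta,K$, depending only on $\alpha$ and $a$, with the following property. For all $n$ and $d$, every distribution with $|X_i|\le B$, and every pseudoconvex open set $U$ with $\mu\notin U$,*
$$\mathbb P(\mathcal S\subset U)\le\alpha. \tag{3}$$
*Consequently, for every inverse function $\psi$ as in Section 3.1,*
$$\mathbb P\{\psi(\mu)\in C_\psi\}\ge1-\alpha .$$

The second claim follows from the first with $U=\{z\in D:\psi(z)\ne\psi(\mu)\}$, which is pseudoconvex by (1). In the language of Balch et al. (2019), (3) rules out false confidence in pseudoconvex assertions.

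Simpler weights give explicit constants.

**Theorem 3.2.** *Suppose $|X_i|\le B$ and $\mathbb EX_iX_i^T\preceq vI$. Let $p\ge1$ and $q=\max(p,\log d)$. Form $W$ with $c=0$, $\lambda=n/2$, $s=8B\sqrt q/n$ and weights $3e^{\mathrm i\vartheta}$, where $\vartheta$ has density $(1+\frac23\cos\vartheta)/(2\pi)$. Let $\mathcal S=\mathbb C^d$ if $N>n$. Otherwise let $\mathcal S$ be the closed ball about $W$ of radius*
$$17\sqrt{\frac{vp}n}+19\,\frac{B\sqrt{pq}}n .$$
*Then $\mathbb P(\mathcal S\subset U)\le e^{-p}$ for every pseudoconvex open $U$ with $\mu\notin U$.*

With $p\ge\log(k/\alpha)$, one ball gives simultaneous intervals for $k$ functions, such as the values of a solution on a grid.

Regularity of $\psi$ affects only the length of the interval.

**Theorem 3.3.** *Fix the constants of Theorem 3.1 and let $n\to\infty$. Suppose $B^2\log(ed)=o(n)$ and $\|\Sigma\|=O(1)$. Suppose $g=\nabla\psi(\mu)$ is real and nonzero, $g^T\Sigma g/|g|^2$ is bounded away from zero, and*
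$$\mathbb P(\mathcal S\subset D)\to1,\qquad\sup_{\mathcal S}|\nabla\psi-g|=o_P(|g|). \tag{4}$$
*Then $C_\psi$ has length $\{2a+o_P(1)\}\sqrt{g^T\Sigma g/n}$.*

*Condition (4) holds if $d=o(n)$, $|g|$ is bounded away from zero, and $D$ contains a ball of fixed radius about $\mu$ on which $\psi$ is uniformly bounded.*

Here $g^T\Sigma g/n$ is the nonparametric efficiency bound. For a neck with bounded activations, $B^2=O(d)$, so the dimension condition is $d\log(ed)=o(n)$. Three remarks explain the form of the result.

*The width is nearly optimal.* For linear $\psi$, the half-length is $a(g^T\hat\Sigma g/n+s^2|g|^2)^{1/2}$, as in empirical Bernstein bounds (Maurer and Pontil, 2009). The central limit theorem rules out $a<z_{\alpha/2}$. A term of order $B|g|/n$ is also needed, because an atom of mass $1/(2n)$ goes unobserved with probability at least $1/2$.

*The set must be complex.* The function $\sum_j(z_j-\mu_j)^2$ has $\mu$ as its only real zero. A real set with the same coverage property would therefore be a confidence region for the whole vector $\mu$.

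*Gaussian noise alone does not remove the bias.* Let $X_i$ be $\sqrt d$ times a uniformly chosen coordinate vector. Evaluate $\sum_j(z_j-\mu_j)^3$ at $\bar X$ plus any independent centered Gaussian vector. Its mean has order $d^{3/2}n^{-2}$, which exceeds its Gaussian fluctuation scale $d^{1/2}n^{-3/2}$ when $d\gg\sqrt n$. The weights (2) cancel such terms at all orders.

## 4 Examples

Suppose there are $m$ sensors. Each observation selects a sensor $J$ uniformly and returns a reading $y\in[-M,M]$. Given $J=j$, the reading has mean $\theta_j$, variance $\sigma_j^2$, and an otherwise arbitrary law. With $e_j$ the coordinate vectors of $\mathbb R^m$, use the encoder
$$X=\sqrt m\,(e_J,\ ye_J)\in\mathbb R^{2m},\qquad B^2=m(1+M^2). \tag{5}$$
Then $\theta_j=\mu_{m+j}/\mu_j$.

### 4.1 Trained PINNs

Up to a term free of the network weights, the squared-error loss of a PINN is affine in $\bar X$. Fix the initialization and the number of training steps. The trained output is then $\psi(\bar X)$, where $\psi$ is a finite composition of polynomials and functions of one variable.

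Suppose each of these functions is holomorphic on some open subset of $\mathbb C$. This includes tanh, softplus, reciprocals and square roots, so it covers gradient descent, Gauss–Newton and Adam. By repeated use of (1), the domain of $\psi$ is pseudoconvex.

Theorem 3.1 therefore gives an honest interval for $\psi(\mu)$, the output of the same training run on the population loss. The output may be a solution value or a physical parameter in an inverse problem. Neither identifiability nor convergence of training is required. ReLU is also allowed, since it extends holomorphically off the imaginary axis, but then the interval is informative only when $\mathcal S$ meets no kink.

### 4.2 Nonlinear Reaction-Diffusion Equations

On a bounded smooth domain $\Omega$ of any dimension, consider
$$-\Delta F(u)+R(u)=\sum_{j\le m_0}\theta_j\chi_j\ \text{ in }\Omega,\qquad u=\sum_{j>m_0}\theta_j\chi_j\ \text{ on }\partial\Omega. \tag{6}$$
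The known functions $\chi_j\ge0$ are not null, and they sum to at most one on $\Omega$ and on $\partial\Omega$. The functions $F$ and $R$ are real-analytic on an open interval, with $F'>0$ and $R'\ge0$. This includes the Poisson equation and porous diffusion.

Let the true $\theta$ lie in a convex set $\Theta$ on which (6) has a solution whose interior and boundary values lie in a fixed compact subinterval. The target is $\Psi(\theta)=u_\theta(x_0)$ for a point $x_0\in\Omega$.

**Theorem 4.1.** *With the encoder (5), there is an inverse function $\psi$ on a pseudoconvex domain such that $\psi(\mu)=u_\theta(x_0)$ for all $\theta\in\Theta$. Hence $C_\psi$ covers the exact solution value with probability at least $1-\alpha$, for all $m$, $n$ and noise laws.*

*If $m\log(em)=o(n)$ and $\min_j\sigma_j$ is bounded away from zero, its length is*
$$\{2a+o_P(1)\}\Big\{\frac mn\sum_j\sigma_j^2\,\partial_j\Psi(\theta)^2\Big\}^{1/2}.$$

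## 5 Conclusion

Inference by substitution can be honest in finite samples and nearly efficient in high dimension, without a prior or an error distribution. The object to substitute is a small complex set.

The result has four limitations.

- The encoder must be bounded and chosen independently of the sample.
- For a trained network, any difference between $\psi(\mu)$ and the physical truth is a deterministic error that must be bounded separately.
- Computing $\operatorname{Re}\psi(\mathcal S)$ is in general a nonconvex problem. An outer enclosure preserves coverage, whereas a local search need not.
- The constants of Theorem 3.1 have not been evaluated, and we report no numerical experiments.

# Appendix

Section A1 shows that the distance to the complement of a pseudoconvex set has at most one positive Levi eigenvalue. Section A2 shows that the law of $W$ is reached from $\mu$ by an evolution that sees only the Levi form, through a positive semidefinite matrix. Together these facts remove the dimension. Sections A3 and A4 prove the theorems.

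For a real function $\phi$ on $\mathbb C^d$, we view its real gradient $\nabla\phi$ as a vector in $\mathbb C^d$. Its Levi form is the Hermitian matrix $H_\phi$ for which $e^*H_\phi(z)e$ is the Laplacian of $\xi\mapsto\phi(z+\xi e)$ at $0\in\mathbb C$.

## A1 The Levi Form of a Distance Function

We use Alexandrov's theorem (Evans and Gariepy, 2015, §6.3–6.4). A locally semiconcave function has a second-order expansion almost everywhere. Its distributional Hessian is the pointwise Hessian plus a negative semidefinite singular measure. Thus, for $S\succeq0$, almost-everywhere upper bounds on $\operatorname{tr}(SH_\phi)$ pass to mollifications of $\phi$.

**Lemma A1.** *Let $U\ne\mathbb C^d$ be pseudoconvex. Let $\varphi\in C^2(\mathbb C^d)$ tend to infinity at infinity and have $0$ as its only critical point. Then*
$$\varphi_U(z)=\min_{v\notin U}\varphi(z-v)$$
*is locally semiconcave. At almost every $z$, its pointwise Levi form $H$ satisfies the following.*

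*(a) If $z\notin U$, then $H=0$.*

*(b) If $z\in U$, let $v$ be a minimizer, $h=z-v$ and $\nu=\nabla\varphi(h)/|\nabla\varphi(h)|$. Then $H$ has at most one positive eigenvalue, this eigenvalue is at most $\|H_\varphi(h)\|$, and $\operatorname{tr}H\le\nu^*H_\varphi(h)\nu$.*

*Proof.* Minimizers are locally bounded. So $\varphi_U$ is locally an infimum of functions with uniformly bounded Hessians, and is locally semiconcave. Consider a point $z$ where it has a second-order expansion. Since $\varphi_U$ is constant on $U^c$, the expansion is constant at density points of $U^c$. This proves (a).

For (b), the function $\varphi(\cdot-v)$ touches $\varphi_U$ from above at $z$. Hence $H\preceq H_\varphi(h)$ and $\nabla\varphi_U(z)=g:=\nabla\varphi(h)\ne0$. All three claims follow if $e^*He\le0$ whenever $g^*e=0$.

Suppose instead that $g^*e=0$ and $e^*He>0$. For some holomorphic quadratic form $Q$,
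$$\varphi_U(z+k)=\varphi_U(z)+\operatorname{Re}\{g^*k+Q(k)\}+\tfrac14k^*Hk+o(|k|^2).$$
For $\xi\in\mathbb C$ and $t\ge0$, take $k(\xi,t)=\xi e+\{t-\xi^2Q(e)\}g/|g|^2$. Then
$$\varphi_U(z+k(\xi,t))-\varphi_U(z)=t+\tfrac14|\xi|^2e^*He+o(t+|\xi|^2).$$
For small $r$, this is positive when $|\xi|\le r$, $0\le t\le r$ and $(\xi,t)\ne(0,0)$. For these arguments $v+k(\xi,t)\in U$, since otherwise $\varphi_U(z+k)\le\varphi(h)=\varphi_U(z)$.

Thus for $0<t\le r$ the holomorphic disc $\xi\mapsto v+k(\xi,t)$ lies in $U$. The boundary circles, for $0\le t\le r$, form a compact subset of $U$. By Oka's lemma and the maximum principle, the centers $v+k(0,t)$ stay a fixed distance from $U^c$. But they tend to $v\in U^c$ as $t\downarrow0$, a contradiction. ∎

## A2 A Stein Identity for Complex Weights

Let $w$ satisfy (2), with maximal modulus $L_*$. Define
$$\Lambda(\xi)=\pi^{-1}\{\mathbb E\log|\xi-w|-\log|\xi|+\operatorname{Re}(1/\xi)\},\qquad\xi\in\mathbb C .$$
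This function is locally integrable. Expanding $\log(1-w/\xi)$ and using (2) shows that it vanishes for $|\xi|>L_*$. Since $(2\pi)^{-1}\log|\xi|$ is the fundamental solution of the Laplacian,
$$\mathbb Eg(w)-g(0)-\partial_1g(0)=\tfrac12\int\Lambda\,\Delta g\qquad(g\in C^2(\mathbb C)), \tag{A1}$$
where $\partial_1$ differentiates along the real axis. Taking $g=|\xi|^2$ gives $\int\Lambda=\kappa$.

The function $\Lambda$ takes negative values near the origin. The next lemma shows that Gaussian smoothing makes it nonnegative everywhere. Exact nonnegativity is needed, because Lemma A1 gives no lower bound on the negative eigenvalues.

**Lemma A2.** *For each $\Pi_L$ there is $\epsilon_0>0$ such that*
$$\int\Lambda(\xi)\exp\{\operatorname{Re}(\bar\xi\omega)-\epsilon^2|\xi|^2/2\}\,d\xi\ge0\qquad(\omega\in\mathbb C,\ 0\le\epsilon\le\epsilon_0).$$
*For the weights of Theorem 3.2, this holds with $\epsilon_0=1/4$, and $\int|\Lambda|\le9/2+8/\pi$.*

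*Proof.* First consider $\Pi_L$. Put $E_\omega(\xi)=\exp\operatorname{Re}(\bar\xi\omega)$. By (A1), for $\omega\ne0$,
$$\tfrac12|\omega|^2\int\Lambda E_\omega=\mathbb E\{E_\omega(w)-1-\operatorname{Re}(\bar w\omega)\}>0 .$$
Also $\int\Lambda E_0=\kappa>0$. So the ratio $\int\Lambda E_\omega/\int|\Lambda|E_\omega$ is continuous and positive.

Near the circle $|\xi|=L_*$, the function $\Lambda$ is a harmonic function plus the logarithmic potential of a smooth positive density on the circle. It is continuous, it vanishes outside, and its radial derivative has a strictly positive jump across the circle. Hence $\Lambda>0$ on an annulus $L'<|\xi|<L_*$.

This annulus dominates both integrals as $|\omega|\to\infty$, so the ratio tends to one. It therefore has an infimum $c_0>0$. The integral in the lemma is at least $(c_0-\epsilon^2L_*^2/2)\int|\Lambda|E_\omega$, which proves the first claim.

For the weights of Theorem 3.2 and $\xi=\rho e^{\mathrm i\vartheta}$ with $\rho<3$,
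$$\pi\Lambda(\xi)=\log(3/\rho)+(1/\rho-\rho/9)\cos\vartheta .$$
Integration gives the bound on $\int|\Lambda|$. Moreover,
$$\pi\Lambda\ge\Lambda_0(\rho):=\log(3/\rho)-\tfrac23\sinh\log(3/\rho).$$
The function $\Lambda_0$ changes sign once, from negative to positive. The mean of $E_\omega$ on the circle of radius $\rho$ is positive and nondecreasing in $\rho$. It therefore suffices to note that, for $\epsilon\le1/4$,
$$\int_0^3\Lambda_0e^{-\epsilon^2\rho^2/2}\rho\,d\rho\ge\int_0^3\rho\log\frac3\rho\,\Big(1-\frac{\epsilon^2\rho^2}2\Big)d\rho-2=\frac14-\frac{81}{32}\epsilon^2>0.\quad∎$$

Now condition on $c$, and extend the observations not used in $c$ to an infinite i.i.d. sequence. This defines $W$ for every $N$. Replacing the resulting set by $\mathbb C^d$ when $N$ is too large can only decrease $\mathbb P(\mathcal S\subset U)$.

Let $P_c$ be the law of $X_i-c$, and put $\Sigma_c=\int xx^TdP_c$. Split $s^2=s_0^2+s_1^2$. With an independent Poisson process $N_t$ of rate $\lambda$ and a Brownian motion $\beta_t$ in $\mathbb C^d=\mathbb R^{2d}$, set
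$$Z_t=\mu+s_0\zeta+s_1\beta_t+\frac1\lambda\sum_{i\le N_t}w_i(X_i-c)-t(\mu-c).$$
Then $Z_1$ has the law of $W$. Define
$$\ell(x)=\int\Lambda(\xi)\exp\Big\{\frac{\operatorname{Re}(\bar\xi\,x^T\zeta)}{\lambda s_0}-\frac{|\xi|^2|x|^2}{2\lambda^2s_0^2}\Big\}d\xi,\qquad A=\frac1\lambda\int xx^T\ell(x)\,dP_c(x).$$

**Lemma A3.** *Suppose $|x|\le\epsilon_0\lambda s_0$ on the support of $P_c$. Then $A\succeq0$ and $\mathbb EA=\kappa\Sigma_c/\lambda$. For smooth $\phi(t,z)$ with derivatives of polynomial growth,*
$$\frac d{dt}\mathbb E\phi(t,Z_t)=\mathbb E\Big[\partial_t\phi+\tfrac12\operatorname{tr}\{(A+s_1^2I)H_\phi\}\Big](t,Z_t). \tag{A2}$$

*Proof.* Lemma A2 gives $\ell\ge0$, and $\mathbb E\ell(x)=\int\Lambda=\kappa$. In Dynkin's formula, the Brownian motion contributes $\frac12s_1^2\operatorname{tr}H_\phi$. The jumps and the drift contribute
$$\lambda\int\mathbb E\{\phi(Z_t+wx/\lambda)-\phi(Z_t)-d\phi(Z_t)[x/\lambda]\}\,dP_c(x).$$
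Apply (A1) to $\xi\mapsto\phi(Z_t+\xi x/\lambda)$. The last display becomes
$$\frac1{2\lambda}\iint\Lambda(\xi)\,\mathbb E\{x^TH_\phi(Z_t+\xi x/\lambda)x\}\,d\xi\,dP_c(x).$$
Absorb the shift $\xi x/\lambda$ into the Gaussian vector $s_0\zeta$. The likelihood ratio is the exponential in the definition of $\ell$, which gives (A2). ∎

We also need a moment bound. Let $T$ be real and symmetric with $T\Sigma_cT/\lambda\preceq v_0I$. Let $Y(x)$ be real random variables, and let $q\ge\max(1,\log d)$. Hölder's inequality, applied to each quadratic form, gives
$$\Big\|\frac1\lambda\int Txx^TT\,Y\,dP_c\Big\|^q\le v_0^{q-1}\frac1\lambda\int|Tx|^2|Y|^q\,dP_c .$$
Since $\lambda^{-1}\int|Tx|^2dP_c\le v_0d$ and $d^{1/q}\le e$, it follows that
$$\Big\|\frac1\lambda\int Txx^TT\,Y\,dP_c\Big\|_{L^q}\le e\,v_0\sup_x\|Y(x)\|_{L^q}. \tag{A3}$$
Here the $L^q$ norm of a random matrix is that of its operator norm.

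## A3 Proofs of Theorems 3.1–3.3

### A3.1 Proof of Theorem 3.1

**Step 1: a comparison function.** Fix $a'\in(z_{\alpha/2},a)$ and let $G\sim N(0,1)$. Choose a smooth even function $u_1:\mathbb R\to[0,1]$ that is nondecreasing on $[0,\infty)$, equals one on $[a',\infty)$, and has $\mathbb Eu_1(G)<\alpha$. Put $\eta=\{\alpha-\mathbb Eu_1(G)\}/4$.

For $t\le1$, let $u(t,r)=\mathbb Eu_1(r+\sqrt{1-t}\,G)$. This function is even in $r$, nondecreasing for $r\ge0$, and satisfies $u_t+\frac12u_{rr}=0$. For $h=h_1+\mathrm ih_2$ and $0<\gamma\le1$, define
$$\varphi(t,h)=u(t,|h_1|)+\eta|h_1|^2+\gamma\big(\sqrt{1+|h_2|^2}-1\big).$$
Each $\varphi(t,\cdot)$ satisfies the hypotheses of Lemma A1, and $\|H_\varphi\|\le C_0:=\sup|u_1''|+3$.

Write $r=|h_1|$, and suppose first that $r>0$. The Hessian of $u(t,|h_1|)$ in $h_1$ is
$$u_{rr}I+(u_r/r-u_{rr})P,$$
where $P$ projects onto $h_1^\perp$. Since $u_r(t,0)=0$, we have $|u_r/r-u_{rr}|\le C_1r$ with $C_1=\sup|u_1'''|$.

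The real part of $\nabla\varphi$ is parallel to $h_1$ and has length at least $2\eta r$. The imaginary part has length at most $\gamma$. So $\nu=\nabla\varphi/|\nabla\varphi|$ satisfies $|P\nu|^2\le|P\nu|\le\gamma/(2\eta r)$. Therefore
$$\partial_t\varphi+\tfrac12\nu^*H_\varphi\nu\le\frac{C_1\gamma}{4\eta}+\eta+\frac\gamma2\le2\eta, \tag{A4}$$
once $\gamma$ is fixed small enough. If $r=0$ and $h\ne0$, the Hessian above is $u_{rr}I$, and (A4) still holds. Also $\partial_t\varphi(t,0)=-u_{rr}(t,0)/2\le0$.

Choose $b'$ so that $\varphi(1,\cdot)\ge1$ outside $\mathcal B_{a',b'}$. None of these constants depends on $d$.

**Step 2: a pointwise inequality.** Let $U'\ne\mathbb C^d$ be pseudoconvex, and put $\phi(t,z)=\min_{v\notin U'}\varphi(t,z-v)$. This function is locally Lipschitz, and almost everywhere $\partial_t\phi=\partial_t\varphi(t,h)$ at a minimizer $h=z-v$.

Let $S\succeq0$ and $\epsilon=\|S-I\|$. Split $H=H_\phi$ into its positive and negative parts $H_\pm$. Then
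$$\operatorname{tr}(SH)\le(1+\epsilon)\operatorname{tr}H_+-(1-\epsilon)_+\operatorname{tr}H_-\le(1-\epsilon)_+\operatorname{tr}H+2\epsilon\operatorname{tr}H_+ .$$
On $U'$, Lemma A1 gives $\operatorname{tr}H_+\le C_0$ and $\operatorname{tr}H\le\nu^*H_\varphi\nu\in[-C_0,C_0]$. Off $U'$, we have $H=0$ and $\partial_t\phi\le0$. Together with (A4), this shows that almost everywhere, for all $S\succeq0$,
$$\partial_t\phi+\tfrac12\operatorname{tr}(SH_\phi)\le2\eta+\tfrac32C_0\|S-I\|,\qquad\operatorname{tr}(SH_\phi)\le C_0\|S\|. \tag{A5}$$
Both bounds hold everywhere after mollification in $(t,z)$, using a kernel that looks backward in time.

**Step 3: coverage with the true covariance.** Choose $L$ and $\delta\le1/4$ so that
$$\tfrac72C_0\delta\le\eta,\qquad\kappa/(1-2\delta)<(a/a')^2 .$$
Condition on $c$, and set
$$s_0^2=\delta s^2,\qquad\Gamma=\kappa\Sigma_c/\lambda+s^2I,\qquad S=\Gamma^{-1/2}(A+s_1^2I)\Gamma^{-1/2}.$$
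Let $q=\log(ed)$. On the support of $P_c$,
$$\frac{|x|}{\lambda s_0}\le\frac4{K\sqrt{\delta q}} .$$
So Lemma A3 applies for large $K$. It gives $S\succeq0$ and $\|\mathbb ES-I\|=\|s_0^2\Gamma^{-1}\|\le\delta$.

For $\tau\sqrt q\le1$, the bound $|e^x-1|\le|x|e^{|x|}$ and the Cauchy–Schwarz inequality give
$$\|e^{\tau G-\tau^2/2}-1\|_{L^q}\le C\tau\sqrt q$$
with an absolute constant $C$. Hence, for large $K$,
$$\sup_x\|\ell(x)-\kappa\|_{L^q}\le\frac{4CL_*}{K\sqrt\delta}\int|\Lambda| .$$
Apply (A3) with $T=\Gamma^{-1/2}$, $v_0=1$ and $Y=\ell-\kappa$. For large $K$, independently of $n$, $d$ and the distribution, we obtain $\mathbb E\|S-I\|\le2\delta$.

Take $U'=\Gamma^{-1/2}U$ in Step 2. Apply (A2) to the mollifications of $\phi$, composed with $\Gamma^{-1/2}$, and pass to the limit by dominated convergence. The first bound in (A5) yields
$$\mathbb E\phi(1,\Gamma^{-1/2}Z_1)\le\mathbb E\phi(0,\Gamma^{-1/2}Z_0)+2\eta+3C_0\delta .$$
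Next apply Itô's formula along $\mu+s_0\beta_t$, again after mollification. The second bound in (A5) yields
$$\mathbb E\phi(0,\Gamma^{-1/2}Z_0)\le\phi(0,\Gamma^{-1/2}\mu)+C_0\delta/2 .$$
Since $\mu\notin U$, we have $\phi(0,\Gamma^{-1/2}\mu)=\mathbb Eu_1(G)=\alpha-4\eta$.

If $W+\Gamma^{1/2}\mathcal B_{a',b'}\subset U$, then $\phi(1,\Gamma^{-1/2}W)\ge1$. As $\phi\ge0$, Markov's inequality gives
$$\mathbb P(W+\Gamma^{1/2}\mathcal B_{a',b'}\subset U)\le\alpha-\eta. \tag{A6}$$

**Step 4: estimating the covariance.** Let $\tilde\Sigma=n^{-1}\sum_i(X_i-\mu)(X_i-\mu)^T$ and $V=\Sigma+\tau I$ with $\tau>0$. The vectors $V^{-1/2}(X_i-\mu)$ have covariance at most $I$ and squared norm at most $4B^2/\tau$. For $0<\epsilon\le1$, the matrix Bernstein inequality (Tropp, 2012, Theorem 1.4) gives
$$\mathbb P\{\|V^{-1/2}(\tilde\Sigma-\Sigma)V^{-1/2}\|>\epsilon\}\le2d\exp\{-n\tau\epsilon^2/(16B^2)\}. \tag{A7}$$

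Take $\tau=ns^2$. The right side becomes $2d(ed)^{-K^2\epsilon^2/16}$, which tends to zero uniformly in $d$ as $K\to\infty$. Moreover,
$$\mathbb E|\bar X-\mu|^2\le\tau/K^2,\qquad\mathbb E|c-\mu|^2\le\tau/(\delta K^2).$$
Recall that $\hat\Sigma=\tilde\Sigma-(\bar X-\mu)(\bar X-\mu)^T$ and $\Sigma_c=\Sigma+(c-\mu)(c-\mu)^T$. Thus for fixed $\epsilon$ and large $K$, with probability at least $1-\eta$,
$$n\hat\Gamma\succeq(1-2\epsilon)V,\qquad n\Gamma\preceq\frac{\kappa(1+\epsilon)}{1-2\delta}V .$$

For small $\epsilon$ these imply $\Gamma\preceq(a/a')^2\hat\Gamma$. With $b=b'a/a'$, it follows that $\Gamma^{1/2}\mathcal B_{a',b'}\subset\hat\Gamma^{1/2}\mathcal B_{a,b}$. A union bound with (A6) proves (3). ∎

### A3.2 Proof of Theorem 3.2

Take $s_0=s$ and $s_1=0$. Then $|x|/(\lambda s)\le1/(4\sqrt q)$, so Lemma A3 applies. Since $\|e^{\tau G-\tau^2/2}\|_{L^q}\le e^{q\tau^2/2}$, we have
$$\|\ell(x)\|_{L^q}\le(9/2+8/\pi)e^{9/32}.$$
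By (A3) with $T=I$ and $v_0=2v/n$, this gives $\|A\|_{L^p}\le51v/n$.

Let $\varrho=\operatorname{dist}(\cdot,U^c)$ and $\varphi(h)=|h|^{2p}$. Then $\varphi_U=\varrho^{2p}$ and $\|H_\varphi(h)\|\le4p^2|h|^{2p-2}$. By Lemma A1, almost everywhere,
$$\operatorname{tr}(SH_{\varphi_U})\le4p^2\|S\|\varrho^{2p-2}\qquad(S\succeq0).$$

Put $M_t=\mathbb E\varrho(Z_t)^{2p}$. Mollification, (A2) and Hölder's inequality give
$$M_t\le M_0+2p^2\|A\|_{L^p}\int_0^tM_r^{1-1/p}dr .$$
Comparison with the corresponding differential equation yields $M_1^{1/p}\le M_0^{1/p}+2p\|A\|_{L^p}$. The same argument along $\mu+s\beta_t$, which starts at $\varrho=0$, yields $M_0^{1/p}\le2ps^2$.

By Markov's inequality, with probability at least $1-e^{-p}$,
$$\varrho(W)^2\le2ep\,(51v/n+64B^2q/n^2).$$
The right side is at most the squared radius in the theorem, so on this event the ball meets $U^c$. ∎

### A3.3 Proof of Theorem 3.3

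The event $\mathcal S=\mathbb C^d$ has probability $o(1)$. We have $ns^2\to0$ and $|\bar X-\mu|=o_P(1)$. Thus (A7) with $\tau=1$ gives $\|n\hat\Gamma-\Sigma\|=o_P(1)$, and $\mathcal S$ has diameter $O_P(n^{-1/2})$.

The range of $\operatorname{Re}g^Tz$ on $\mathcal S$ has length $2a(g^T\hat\Gamma g)^{1/2}$. By (4) and convexity of $\mathcal S$, the oscillation of $\psi(z)-g^Tz$ there is $o_P(|g|/\sqrt n)$. This proves the length formula.

Finally, $\mathbb E(|W-\mu|^2\mid c)=2\operatorname{tr}\Gamma=O_P(d/n)$. If $d=o(n)$, then $\sup_{\mathcal S}|z-\mu|=o_P(1)$. Cauchy's estimate on complex lines bounds the operator norm of $\nabla^2\psi$ near $\mu$ independently of $d$, and (4) follows. ∎

## A4 Proof of Theorem 4.1

Let $\mathcal G$ be the Dirichlet Green operator of $-\Delta$ on $\Omega$, and let $\mathcal H$ be harmonic extension. Write $f_z$ and $b_z$ for the source and boundary data of (6) with coefficients $z$. With $v=F(u)$ and $h=R\circ F^{-1}$, equation (6) means
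$$v+\mathcal Gh(v)=\mathcal HF(b_z)+\mathcal Gf_z \tag{A8}$$
in the space of bounded continuous functions. Constants below do not depend on $m$, the $\chi_j$, $x_0$ or $\theta$.

**Step 1: linear estimates.** Let $\omega=\mathcal G\chi$ or $\omega=\mathcal H\chi$, with $\chi\ge0$ bounded. Conditioned Brownian motion in a bounded Lipschitz domain has uniformly bounded expected lifetime (Cranston, 1985; Chung and Zhao, 1995, Chapters 5–6). In analytic terms, $\mathcal G\omega\le c_\Omega\omega$.

For bounded $q\ge0$, put $T=(I+\mathcal Gq)^{-1}=I-\mathcal G_qq$. Here $\mathcal G_q$ is the Green operator of $-\Delta+q$, and $0\le\mathcal G_q\le\mathcal G$. So $T$ is bounded in the supremum norm and in the weighted norm $\sup|\cdot|/\omega$. The Feynman–Kac formula and Jensen's inequality give
$$T\omega\ge\omega\exp\{-\mathcal G(q\omega)/\omega\}\ge e^{-c_\Omega\|q\|_\infty}\omega. \tag{A9}$$

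**Step 2: holomorphic extension.** The functions $F$, $F^{-1}$ and $h$ extend holomorphically to fixed neighborhoods of the relevant compact intervals. Fix $\theta\in\Theta$ and take $q=h'(v_\theta)\in[0,C]$.

For a fixed small $\rho$ and $\epsilon:=\|z-\theta\|_\infty<\rho$, the map
$$v\mapsto v-T\{v+\mathcal Gh(v)-\mathcal HF(b_z)-\mathcal Gf_z\}$$
is a contraction of a fixed ball about $v_\theta$. Its fixed point $v_z$ solves (A8), is holomorphic in $z$, is real for real $z$, and satisfies $\|v_z-v_\theta\|_\infty\le C\epsilon$.

Real solutions are unique, because the difference of two is annihilated by $I+\mathcal G\bar q$ for some bounded $\bar q\ge0$. If two of these polydiscs meet, their intersection is convex and contains a real open set. The local extensions therefore agree. So $\Psi(z)=F^{-1}(v_z(x_0))$ is holomorphic on the convex set $\Theta_\rho=\Theta+\{\|z\|_\infty<\rho\}$.

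**Step 3: stability of the gradient.** Differentiating (A8) gives
$$\{I+\mathcal Gh'(v_z)\}\partial_jv_z=\omega_j(z).$$
Here $\omega_j(z)=\mathcal G\chi_j$ for a source sensor, and $\omega_j(z)=\mathcal H\{F'(b_z)\chi_j\}$ for a boundary sensor. Since $F'$ is bounded below,
$$|\omega_j(z)-\omega_j(\theta)|\le C\epsilon\,\omega_j(\theta).$$
Also $\|h'(v_z)-q\|_\infty\le C\epsilon$. After decreasing $\rho$, a Neumann series in the norm weighted by $\omega_j(\theta)$ gives $|\partial_jv_z-\partial_jv_\theta|\le C\epsilon\,\omega_j(\theta)$. By (A9), $\omega_j(\theta)\le C\partial_jv_\theta$. Hence
$$|\partial_j\Psi(z)-\partial_j\Psi(\theta)|\le C\|z-\theta\|_\infty\,\partial_j\Psi(\theta)\qquad\text{for all }j. \tag{A10}$$

**Step 4: coverage and length.** For $z=(z',z'')\in\mathbb C^{2m}$, with coordinatewise division, define
$$\psi(z)=\Psi(z''/z'),\qquad D=\{\|\sqrt m\,z'-\mathbf 1\|_\infty<1/2,\ z''/z'\in\Theta_\rho\}.$$
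The domain is pseudoconvex by (1), so Theorem 3.1 gives coverage.

For $g=\nabla\psi(\mu)$ we have $g^TX=m\,\partial_J\Psi(\theta)(y-\theta_J)$. Therefore
$$g^T\Sigma g=m\sum_j\sigma_j^2\,\partial_j\Psi(\theta)^2,\qquad|g|^2=m\sum_j(1+\theta_j^2)\,\partial_j\Psi(\theta)^2 .$$
Also $\|\Sigma\|\le1+M^2$. Only (4) remains to be checked.

Given $c$, each coordinate of $W-\mu-s\zeta$ is a centered compound Poisson variable with jumps $O(\sqrt m/n)$. The variances are uniformly $O_P(1/n)$. Put $\epsilon_n=m\log(em)/n$. Bernstein's inequality, the Gaussian tail bound and a union bound give
$$\sqrt m\,\sup_{z\in\mathcal S}\|z-\mu\|_\infty=O_P(\sqrt{\epsilon_n}+\epsilon_n)=o_P(1).$$
Together with (A10) and the chain rule, this proves (4). Theorem 3.3 then gives the stated length. ∎
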